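# On Complete Learning by Bayesians Whose Actions and Beliefs Do Not Converge

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a discounted two-armed bandit with countably infinite outcome sets, bounded nonconstant rewards and independent priors. Feldman showed that if the two reward functions have the same infimum, then generically both arms are played infinitely often. We determine when full-support priors can be chosen so that the better arm is played almost always. Let each arm's law range over a set of strictly positive distributions, each having a lower mean than some candidate for the other arm. Suitable priors exist if and only if the reward infima are equal and the tails of the candidate laws have a common positive asymptotic lower bound. In that case one pair of priors gives expected regret $O(t^\varepsilon)$ for every $\varepsilon>0$ and every discount factor, including zero, and beliefs converge to the truth along sample sizes of density one. Any priors that succeed must be inconsistent at every candidate law.

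## I. INTRODUCTION

A standard conclusion of the literature on Bayesian control is that an agent who discounts the future may settle permanently on an inferior action. Rothschild [14] established this for a two-armed bandit. Easley and Kiefer [5], Banks and Sundaram [1], and Brezzi and Lai [3] obtained results of the same kind in broader settings. Positive conclusions usually come from letting the discount factor approach one, as in Kelly [12] and Fudenberg and He [9], or from abandoning the discounted objective, as in Lai and Robbins [13].

A second body of work, beginning with Freedman [7, 8], evaluates Bayesian beliefs under the true distribution when there are infinitely many outcomes. Feldman [6] brought this viewpoint to the bandit with independent arms. Let $c_k$ be the infimum of the rewards of arm $k$. He showed that if $c_1=c_2$, then for a residual set of parameters and priors both arms are almost surely played infinitely often, and beliefs never converge. He also discussed excluding such behavior by admitting only well-behaved priors, such as Dirichlet priors.

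Feldman's agent has one advantage over Rothschild's: she never abandons the better arm. We ask how far this can be improved. Can independent full-support priors lead an impatient optimizer to use the better arm with limiting frequency one, whichever arm that is?

The answer depends on the tails of the true laws. Say that a set of laws on $\{1,2,\dots\}$ has a *tail floor* if there is a positive sequence $(\kappa_d)$ such that each law in the set puts mass at least $\kappa_d$ above $d$ for all large $d$. The sequence may decrease arbitrarily fast. We prove two complementary results for bounded nonconstant rewards.

The first is an impossibility result (Proposition 4.2). Suppose that the candidate laws are strictly positive, and that each is inferior to some candidate for the other arm. If regret is sublinear at every candidate pair, then $c_1=c_2$ and the candidates have a tail floor. Moreover, actions fail to converge and beliefs are inconsistent at every candidate pair.

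The second is a matching construction (Proposition 4.4). If $c_1=c_2$, then for each tail floor there are full-support priors with expected regret $O(t^\varepsilon)$, for all $\varepsilon>0$ and all discount factors, whenever the inferior arm's law respects the floor. Thus Feldman's hypothesis and his nonconvergence of actions are both necessary for complete learning, and the tail floor is the only further requirement.

Two earlier ideas should be credited. From Freedman we take the use of finitely supported laws, which a new outcome eliminates. Gore and Kalyanakrishnan [11] study policies in which an arm's index depends only on its own history. They rule out polylogarithmic regret for such policies and exhibit subpolynomial rates. Their indices may be designed freely. Ours must be the Gittins indices of fixed full-support priors. That constraint is the source of both necessary conditions and of the difficulty in the construction.

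## II. NOTATION AND MATHEMATICAL PRELIMINARIES

### II.1. *Laws, Histories and Beliefs*

Let $\mathbb N=\{1,2,\dots\}$. Let $\Theta$ be the set of probability laws on $\mathbb N$, with the $\ell^1$ distance, and let $\Theta^+$ be the residual subset of strictly positive laws. Under $Q_p$, the coordinates of a sequence $\omega$ are independent with law $p$. The first $n$ coordinates form the *history* $\omega^n$. The length of a history $h$ is $|h|$.

Beliefs are Borel probabilities on $\Theta$. Their weak convergence is metrized by the Kantorovich distance $W$. The posterior of $\mu$ after $h$ is $\mu^h$. If $\mu$ has full support, then every history has positive probability and $\mu^h$ has full support, since the likelihood is positive on a dense open set.

A prior is *consistent* at $p$ if $\mu^{\omega^n}\Rightarrow\delta_p$, $Q_p$ a.s. By Schwartz's theorem [15], this holds if $\mu$ charges $\{q:\sum_y p(y)\log(p(y)/q(y))<\varepsilon\}$ for every $\varepsilon>0$.

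### II.2. *Tail Floors*

For a positive sequence $\kappa$, define
$$\Theta(\kappa)=\{p\in\Theta:\ p(\{y:y>d\})\ge\kappa_d\text{ for all sufficiently large }d\}.$$
A set has a tail floor if it lies in some $\Theta(\kappa)$. For example, $\kappa_d=e^{-d^2}$ covers all nondegenerate geometric, shifted Poisson and zeta laws, and their mixtures.

LEMMA 2.1. *(i) Each $\Theta(\kappa)$ is meager. (ii) Every Borel probability on $\Theta^+$ is carried by some $\Theta(\kappa)$. (iii) If $F_1,F_2,\dots$ are closed subsets of $\Theta$ containing no finitely supported law, their union has a tail floor.*

*Proof.* (i) The set is a countable union of closed sets that miss the dense set of finitely supported laws.

(ii) Choose $\kappa_d$ so that the mass above $d$ is less than $\kappa_d$ with probability at most $2^{-d}$, and apply the Borel–Cantelli lemma.

(iii) We may assume each $F_i$ nonempty. The laws supported in $\{1,\dots,d\}$ form a compact set, so its distance $e_{i,d}$ from $F_i$ is positive. Every $p\in F_i$ therefore has mass at least $e_{i,d}/2$ above $d$. Take $\kappa_d=\min_{i\le d}e_{i,d}/2$. ∎

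## III. THE MODEL

### III.1. *Arms and Regret*

Arm $k\in\{1,2\}$ has a bounded nonconstant reward function $R_k:\mathbb N\to\mathbb R$. Put $c_k=\inf R_k$ and $m_k(p)=\sum_yR_k(y)p(y)$. The true parameter is $\theta=(\theta_1,\theta_2)\in\Theta^2$. Successive plays of arm $k$ reveal the coordinates of $\omega_k$, where $(\omega_1,\omega_2)$ has law $Q_\theta=Q_{\theta_1}\times Q_{\theta_2}$.

The agent has prior $\mu_1\times\mu_2$ and maximizes expected discounted reward, with discount factor $\alpha\in[0,1)$.

When $m_1(\theta_1)\ne m_2(\theta_2)$, let $I(t)$ be the number of plays of the inferior arm in the first $t$ periods. Expected regret is $E_\theta I(t)$ times the difference of the means. The agent *learns on* $K_1\times K_2$ if $E_\theta I(t)=o(t)$ at every $\theta\in K_1\times K_2$ with unequal means.

We call nonempty sets $K_1,K_2\subset\Theta^+$ *evenly matched* if every law in either set has a smaller mean than some law in the other. Means are computed with the respective reward functions. This holds, for example, when $m_1(K_1)$ and $m_2(K_2)$ are the same open interval.

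### III.2. *The Optimal Policy*

It is optimal to play an arm with the greatest Gittins index [2, 10]. We assume the agent does so, breaking ties in any way. In per-period units the index of a belief $\nu$ is
$$M_k(\nu)=\sup_{\sigma\ge1}\frac{E_\nu\sum_{j<\sigma}\alpha^jR_k(\omega_{k,j+1})}{E_\nu\sum_{j<\sigma}\alpha^j},$$
where $\sigma$ ranges over stopping times and $j$ starts at zero. For every real $x$,
$$\int m_k\,d\nu\ \le\ M_k(\nu)\ \le\ x+\frac1{1-\alpha}\int|m_k-x|\,d\nu. \tag{1}$$
For the first inequality take $\sigma=1$. For the second, subtract $x$ from each reward and condition on the law $p$. The numerator becomes $E_\nu[(m_k(p)-x)\sum_{j<\sigma}\alpha^j]$, and the denominator is at least one.

Write $M_{k,n}=M_k(\mu_k^{\omega_k^n})$ and $\tau_k(\lambda)=\inf\{n\ge0:M_{k,n}<\lambda\}$. Throughout, $k$ and $l$ denote different arms. The next lemma is a form of the familiar fact that running minima of the indices govern play (see [16]).

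LEMMA 3.1. *If $\tau_l(\lambda)\le a$ and $\tau_k(\lambda)\ge b$, then arm $l$ is played at most $a$ times in the first $a+b$ periods.*

*Proof.* Otherwise arm $k$ is played fewer than $b$ times in these periods, so its index remains at least $\lambda$. Yet arm $l$ is chosen after exactly $\tau_l(\lambda)$ plays, when its index is below $\lambda$. ∎

In particular, suppose both index sequences have the same infimum $c$ and neither attains it. Then both $\tau_k(\lambda)$ are finite for $\lambda>c$ and tend to infinity as $\lambda\downarrow c$. Hence *both arms are played infinitely often*.

## IV. LIMIT THEOREMS

### IV.1. *Necessary Conditions for Learning*

An unlucky start can push the better arm's index close to its lowest possible value. The agent returns to that arm only if the other index falls equally low. However, a full-support prior cannot remain pessimistic about an arm that keeps producing the same finitely many outcomes.

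LEMMA 4.1. *Let $\mu_k$ have full support. Then:*

(i) *$M_k(\mu_k^h)>c_k$ for every $h$;*

(ii) *if $p$ is finitely supported, $M_{k,n}\to m_k(p)$, $Q_p$ a.s.;*

(iii) *$\inf_hM_k(\mu_k^h)=c_k$.*

*Proof.* The posterior charges the nonempty open set $\{m_k>c_k\}$, so (1) gives (i). If $p$ is finitely supported, the divergence in Schwartz's theorem is continuous at $q=p$. The prior is therefore consistent at $p$, and (1) with $x=m_k(p)$ gives (ii). Applying (ii) to point masses gives (iii). ∎

PROPOSITION 4.2. *Let $K_1,K_2$ be evenly matched. Suppose that for some $\alpha$ an agent with full-support priors learns on $K_1\times K_2$. Then:*

(i) *$c_1=c_2$;*

(ii) *at every $\theta\in K_1\times K_2$, almost surely both arms are played infinitely often and $\liminf_n\int m_k\,d\mu_k^{\omega_k^n}=c_k$ for each $k$; in particular, $\mu_k$ is inconsistent at every law in $K_k$;*

(iii) *$K_1\cup K_2$ has a tail floor.*

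*Proof.* Take $p\in K_l$, and choose $q\in K_k$ with $m_k(q)>m_l(p)$. Suppose that $Q_p(\tau_l(\lambda)=\infty)>0$ for some $\lambda>c_k$. By Lemma 4.1 there is a history $h$ with $M_k(\mu_k^h)<\lambda$, and it has positive probability under $q$. By Lemma 3.1, with positive probability the better arm is played at most $|h|$ times. This contradicts learning.

Thus $c_l\le\inf_nM_{l,n}\le c_k$, $Q_p$ a.s. Exchanging the arms gives $c_1=c_2=:c$. Each index sequence almost surely has infimum $c$ and never attains it. Part (ii) follows from (1), the observation after Lemma 3.1, and the fact that $m_k>c$ on $\Theta^+$.

For (iii), fix $q\in K_k$ and put $\lambda_j=c+1/j$. We have shown that $\tau_k(\lambda_j)$ is $Q_q$ a.s. finite. Choose integers $a_j\ge j$ with $Q_q(\tau_k(\lambda_j)\le a_j)\ge1/2$. If $p\in K_l$ is inferior to $q$, then at this pair of laws Lemma 3.1 gives
$$E_\theta I(2a_j)\ge\tfrac12a_j\,Q_p(\tau_l(\lambda_j)\ge a_j).$$
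The last probability must tend to zero. Hence, for some $J$, the law $p$ lies in
$$F_{q,J}=\{p'\in\Theta:\ m_l(p')\ge c+1/J,\ \ Q_{p'}(\tau_l(\lambda_j)\ge a_j)\le\tfrac12\text{ for all }j\ge J\}.$$
This set is closed, because each event involved depends on finitely many observations.

It contains no finitely supported law. Indeed, if $p'$ is finitely supported and $m_l(p')>c$, Lemma 4.1 gives $\inf_nM_{l,n}>c$ a.s., so $Q_{p'}(\tau_l(\lambda_j)=\infty)\to1$.

Let $q$ run through a sequence in $K_k$ whose means approach $\sup m_k(K_k)$. The resulting countable family of sets $F_{q,J}$ covers $K_l$. Do this for both arms and apply Lemma 2.1(iii). ∎

COROLLARY 4.3. *If the intervals $(c_k,\sup R_k)$ intersect, no agent with independent full-support priors learns on a product of two residual sets. In particular, none learns on $\Theta^+\times\Theta^+$.*

*Proof.* Restrict each residual set to the strictly positive laws whose means lie in the intersection of the intervals. The resulting sets are evenly matched and nonmeager. Apply Proposition 4.2(iii) and Lemma 2.1(i). ∎

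### IV.2. *Construction of Priors when $c_1=c_2$*

PROPOSITION 4.4. *Suppose $c_1=c_2$, and let $\kappa$ be a positive sequence. There is a dense set of pairs of full-support priors with the following properties for every $\alpha\in[0,1)$.*

(i) *If the true means differ and the inferior arm's law lies in $\Theta(\kappa)$, then for every $\varepsilon>0$ we have $E_\theta I(t)=O(t^\varepsilon)$, and $I(t)=O(t^\varepsilon)$ almost surely.*

(ii) *If $\theta_1,\theta_2\in\Theta^+\cap\Theta(\kappa)$, then almost surely both arms are played infinitely often and the beliefs about neither arm converge. Nevertheless, almost surely $\mu_k^{\omega_k^n}\Rightarrow\delta_{\theta_k}$ along a set of $n$ of density one.*

The idea is as follows. Most of the time the agent holds approximately a Dirichlet posterior. The number of unusually large outcomes serves as a clock. At rare readings of this clock she compares two hypotheses, one of them very pessimistic. The pessimistic hypothesis can prevail only if the average reward is below a threshold, and lower thresholds carry deeper pessimism. The inferior arm consequently reaches each low index level much sooner.

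We first show that Bayes' rule can follow instructions of this kind. A *counting scheme* on a finite set $S\subset\mathbb N$, with horizon $H$, is a finite decision tree. Each internal node asks how many times, from $0$ to $H$, a previously unexamined outcome occurs in the history. Each leaf has a nonempty set $U$ of unexamined outcomes, and carries a prior on laws whose support is exactly $U$. The *ideal posterior* at $h$ is the prior at the leaf reached by $h$, updated on the observations in $h$ that belong to $U$.

LEMMA 4.5. *For every counting scheme and $\varepsilon>0$ there is a prior $\pi$ on laws with support $S$ such that:*

(i) *for every history $h$ in $S$ with $|h|\le H$, the $W$-distance from $\pi^h$ to the ideal posterior is less than $\varepsilon$;*

(ii) *$\pi$-almost every law is within $\varepsilon$ of the support of some leaf prior.*

The proof is given in the Appendix.

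**Constants.** Apply a common positive affine transformation so that $c_1=c_2=0$ and $R_k\le1$. Exchanging two outcome labels does not change $\Theta(\kappa)$. We may therefore assume that $R_k(1)\ge r>0$ for both arms.

Choose integers $0=T_1<T_2<\cdots$ with $T_d\ge\max(4^d,\kappa_d^{-12})$ for $d\ge2$. Define
$$D(s)=\max\{d:T_d\le s\},\qquad \varphi(s)=\log\log\log(s+16).$$
Both functions are nonnegative and tend to infinity. For large $s$ we have $D(s)\le\log s$. For each $a>0$, we have $\varphi(s^a)-\varphi(s)\to0$.

Call an arm *type 1* if $\limsup_yR_k(y)>0$, and *type 2* if $R_k(y)\to0$. For a type 1 arm, fix $\rho>0$ such that $R_k(y)\ge\rho$ infinitely often, and let $P_d$ count these outcomes in $\{1,\dots,d\}$. Choose a positive sequence $e_d\downarrow0$ that satisfies, for both arms and all large $d$,
$$\begin{aligned}
e_d&\ge\max\{1/P_d,\ 2\min_{z\le d}R_k(z)\}&&\text{(type 1)},\\
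e_d&\ge2\sup_{z>d/2}R_k(z)&&\text{(type 2)}.
\end{aligned}\tag{2}$$
This is possible because the right sides tend to zero. Set
$$\Lambda(u)=\frac r6\exp(u)+\min\Big\{\frac r2,\ \sup\{e_{D(\sqrt n)}:n\in\mathbb N,\ \varphi(n)\ge-u\}\Big\}.$$
The function $\Lambda$ is positive and strictly increasing, tends to zero at $-\infty$, and satisfies $\Lambda(1)<r$. Also
$$\Lambda(-\varphi(n))\ge e_{D(\sqrt n)}\quad\text{for large }n. \tag{3}$$
The same $T_d$, $\varphi$ and $\Lambda$ serve both arms. We now fix an arm and omit its subscript.

**The schemes.** Let $\bar R(h)$ be the average reward in $h$, taken to be zero for the empty history. Let $N_d(h)$ count the observations exceeding $d$. Define the *stage* and the *clock* by
$$d(h)=\max\{d:N_d(h)\ge T_d\},\qquad N(h)=N_{d(h)}(h).$$
For each $d$, number the triples $(x,z,y)\in\{1/d,2/d,\dots,1\}\times\{1,\dots,d\}^2$ from $0$ to $d^3-1$. At stage $d$ and clock $N$, the triple numbered $N-\lfloor\sqrt N\rfloor^2$ is *scheduled*, if there is one.

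For $i\ge2$ choose an integer $H_i$ with $\varphi(H_i)\ge\varphi(T_i)+2$. Scheme $i$ has outcomes $\{1,\dots,i\}$ and horizon $H_i$. It examines the counts of $i,i-1,\dots$ until $d=d(h)$ and $N=N(h)$ are determined. The outcomes $1,\dots,d$ are then unexamined. Put
$$N'=\min(N,T_i),\qquad\lambda^+=\Lambda(1-\varphi(N')).$$
If a triple $(x,z,y)$ is scheduled, put $\lambda=\Lambda(x-\varphi(N'))$. Call the triple *admissible* if $R(z)\le\lambda/2$ and $R(y)\ge4\lambda^+$. There are two kinds of leaves.

*Ordinary leaves.* If no admissible triple is scheduled, the scheme stops. Its prior is the Dirichlet distribution on $\{1,\dots,d\}$ with parameters $2^{-1},\dots,2^{-d}$, conditioned on
$$p(1)\ge\gamma_d:=\Lambda(1-\varphi(T_d))/r.$$
Here $\gamma_d<1$ and $\gamma_d\to0$. For $d=1$ the prior is concentrated on the law $\delta_1$. Since $T_d\le N'$, every law in its support has mean at least $\lambda^+$.

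*Test leaves.* If an admissible triple is scheduled, the scheme examines every remaining count except those of $z$ and $y$. It uses two laws on $\{z,y\}$. The *high* law is uniform, and has mean at least $2\lambda^+$. The *low* law has mean $\lambda$, so it gives $y$ the probability
$$s=\frac{\lambda-R(z)}{R(y)-R(z)}\in\Big[\frac\lambda2,\frac{\lambda}{R(y)}\Big]\subset\Big(0,\frac14\Big].$$
If $y$ occurs $a$ times and $z$ occurs $b$ times, the log likelihood ratio of low to high is
$$S(a,b)=bB-aA,\qquad A=\log\frac1{2s},\quad B=\log(2-2s)\in[1/3,1].$$
Let $\mathcal E$ consist of the nonnegative integer pairs $(a',b')$, with $a'+b'\le H_i$, that together with the examined counts give average reward at least $x$. Set the prior log odds of low to high equal to $-\max_{\mathcal E}S$. If $\mathcal E$ is empty, put all mass on the low law.

At a test leaf, if $\bar R(h)\ge x$, the high law has posterior probability at least $1/2$, so the posterior mean is at least $\lambda^+$. If $\bar R(h)<x$, the posterior mean is at least $\lambda$. Since $N'\le|h|$, at either kind of leaf
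$$\text{the ideal posterior mean is at least }\Lambda(\bar R(h)-\varphi(|h|)). \tag{4}$$
Moreover, every law used by scheme $i$ has mean at least $\Lambda(-\varphi(T_i))$.

**The prior.** Choose $0<\varepsilon_i\le1/H_i$ so that
$$\varepsilon_i\le\Lambda(-\varphi(T_i))-\Lambda(-1-\varphi(T_i))$$
and, for each of the finitely many histories $h$ in $\{1,\dots,i\}$ of length $n\le H_i$,
$$\varepsilon_i\le\Lambda(\bar R(h)-\varphi(n))-\Lambda\big(\bar R(h)-\varphi(n)-\tfrac1{n+1}\big).$$
Apply Lemma 4.5 to scheme $i$ with tolerance $\varepsilon_i$, obtaining $\pi_i$.

Choose a dense sequence $(p_i)_{i\ge2}$ in $\Theta$, with $p_i$ supported in $\{1,\dots,i\}$ and $m(p_i)\ge\Lambda(-\varphi(T_i))$. To do so, list a countable dense set of finitely supported laws of positive mean, inserting $\delta_1$ until the next entry meets the requirements.

Let $\beta_i$ be a mixture of $\pi_i$ and $\delta_{p_i}$. Give the atom a positive weight small enough that the finitely many strict inequalities in Lemma 4.5(i) persist. Finally, set
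$$\mu=\sum_{i\ge2}2^{1-i}\beta_i.$$
This prior has full support and does not depend on $\alpha$. Say that $\beta_i$ *survives* $h$ if no observation in $h$ exceeds $i$. Then $\mu^h$ is a convex combination of the surviving $\beta_i^h$.

### IV.3. *Posterior Beliefs under These Priors*

The first estimate protects the better arm. It holds for every history.

LEMMA 4.6. *If $|h|=n$, then $M(\mu^h)\ge\int m\,d\mu^h\ge\Lambda\big(\bar R(h)-\varphi(n)-\frac1{n+1}\big)$.*

*Proof.* It suffices to bound the mean under each surviving $\beta_i^h$. If $n\le H_i$, use (4) and the choice of $\varepsilon_i$. If $n>H_i$, then $\beta_i$-almost every law has mean at least
$$\Lambda(-\varphi(T_i))-\varepsilon_i\ge\Lambda(-1-\varphi(T_i))\ge\Lambda(1-\varphi(n)).\qquad∎$$

The tail floor keeps the clock running. Let $G_n$ be the event that every $\lceil n^{1/3}\rceil$ consecutive observations among the first $n$ include one exceeding $D(n)$. If $p\in\Theta(\kappa)$, its mass above $D(n)$ is eventually at least $\kappa_{D(n)}\ge n^{-1/12}$. Thus for large $n$,
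$$Q_p(G_n^c)\le n\exp(-n^{1/4}). \tag{5}$$
On $G_n$, for large $n$, at least $\sqrt n$ observations exceed $D(n)$. It follows that
$$D(\sqrt n)\le d(\omega^n)\le D(n),\qquad \sqrt n\le N(\omega^n)\le n. \tag{6}$$
Every surviving component then has $i>D(n)$, and hence
$$n<T_i<H_i,\qquad N'=N,\qquad\varepsilon_i<1/n. \tag{7}$$

LEMMA 4.7. *Let $p\in\Theta(\kappa)$, $m(p)<u\le1$ and $\alpha\in[0,1)$. For all large $n$, with $Q_p$ probability at least $1-\exp(-n^{1/5})$, there is $j\in[n,2n]$ such that*
$$M(\mu^{\omega^j})<\Lambda(u-\varphi(n)).$$

*Proof.* Write $m=m(p)$, and choose $\eta>0$ with $m+4\eta<u$. For a type 2 arm also require $m+3\eta<\max R$. This is possible because $p$ has infinite support.

By (5) and Hoeffding's inequality, with the stated probability both $G_j$ and $\bar R(\omega^j)\le m+\eta$ hold for every $j\in[n,2n]$. We argue on this event. All estimates below are uniform on it.

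*Every triple of some stage is scheduled.* The stage is nondecreasing and takes at most $\log(2n)$ values on $[n,2n]$. At least $n^{2/3}/2$ of the observations numbered $n+1,\dots,2n$ exceed $D(2n)$. Hence, during some single stage $d$, the clock takes at least $n^{2/3}/(2\log 2n)$ consecutive values in $[\sqrt n,2n]$.

For large $n$ these values include a complete run $v^2,\dots,(v+1)^2-1$. Since $v\ge n^{1/4}$ and $d\le\log 2n$, the run has more than $d^3$ terms. Every triple of stage $d$ is therefore scheduled at some time in $[n,2n]$. By (6), $d\to\infty$ with $n$.

*Choice of a triple.* Choose a grid point $x\in[m+2\eta,m+3\eta]$.

- For type 1, let $z$ minimize $R$ on $\{1,\dots,d\}$. Among the $P_d$ outcomes there with reward at least $\rho$, let $y$ be the least frequent in $\omega^{2n}$.
- For type 2, let $y$ be a fixed maximizer of $R$. Let $z$ be the outcome in $(d/2,d]$ that is least frequent in $\omega^{2n}$.

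Let $j\in[n,2n]$ be a time when this triple is scheduled at stage $d$. Let $a$ and $b$ be the counts of $y$ and $z$ in $\omega^j$. Then $a\le2n/P_d$ for type 1, and $b\le4n/d$ for type 2.

By (2), (3), (6) and (7), in every surviving scheme
$$\lambda\ge\Lambda(-\varphi(j))\ge e_d\ge2R(z),\qquad \lambda\le\lambda^+\le\Lambda(1-\varphi(\sqrt n))\to0.$$
Since $R(y)$ is bounded away from zero, the triple is admissible for large $n$, and $A\to\infty$. We may assume $A\ge1/\eta$. For type 1 we also have $A\le\log(1/\lambda)\le\log P_d$.

*The low law prevails.* Put $\zeta=R(y)-x\in[-1,1]$ and $\xi=x-R(z)$. For large $n$, $\xi\in[\eta,1]$. Let $(a',b')\in\mathcal E$. The sum of $R-x$ over the actual history is at most $-\eta n$. It becomes nonnegative when $(a,b)$ is replaced by $(a',b')$. Therefore
$$(a'-a)\zeta+(b-b')\xi\ge\eta n. \tag{8}$$
We claim that
$$\Delta:=S(a,b)-S(a',b')=(b-b')B+(a'-a)A\ge\eta n/4.$$

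For type 1, we have $0\le A-B\zeta/\xi\le2A$. Hence (8) and $a'\ge0$ give
$$\Delta\ge\frac{B\eta n}{\xi}+(a'-a)\Big(A-\frac{B\zeta}\xi\Big)\ge\frac{\eta n}3-2aA.$$
The claim follows because $aA\le2n(\log P_d)/P_d=o(n)$.

For type 2, we have $0<\zeta\le1$, and $b\le\eta n/2$ for large $n$. Thus (8) gives $a'-a\ge\eta n/2+b'\eta$. Consequently
$$\Delta\ge-b'B+A(\eta n/2+b'\eta)\ge A\eta n/2\ge\eta n/4.$$

In every surviving scheme, the ideal posterior therefore gives the high law probability at most $\exp(-\eta n/4)$. This also holds if $\mathcal E$ is empty. The value $\lambda$ is the same in all these schemes, so (1) and (7) yield
$$M(\mu^{\omega^j})\le\lambda+\frac2{(1-\alpha)n}.$$
Finally, for large $n$,
$$\lambda\le\Lambda(m+3\eta-\varphi(\sqrt n))\le\Lambda(u-\eta/2-\varphi(n)).$$
Because of the exponential term in $\Lambda$, the last quantity is below $\Lambda(u-\varphi(n))$ by at least a positive constant times $1/\log\log(n+16)$. This eventually exceeds $2/((1-\alpha)n)$. ∎

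The next lemma shows that the tests occupy a negligible fraction of the sample sizes.

LEMMA 4.8. *If $p\in\Theta^+\cap\Theta(\kappa)$, then $Q_p$ a.s., $\mu^{\omega^n}\Rightarrow\delta_p$ along a set of $n$ of density one.*

*Proof.* By (5), almost surely $G_n$ holds for all large $n$. Thus $d(\omega^n)\to\infty$. For each fixed $d_0$ we eventually have $N(\omega^n)\le N_{d_0}(\omega^n)$, so the strong law gives $N(\omega^n)/n\to0$.

Consider large $n$ at which no triple is scheduled. By (7), $\mu^{\omega^n}$ is within $1/n$ of the ideal posterior at an ordinary leaf. Before conditioning on the first coordinate, this is a Dirichlet posterior. Its coordinate means tend to those of $p$, and its coordinate variances tend to zero. Coordinatewise and $\ell^1$ convergence agree on $\Theta$, so it converges to $\delta_p$. The conditioning event has probability tending to one, since $\gamma_d\to0$ and $p(1)>0$.

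It remains to show that the scheduled times have density zero. For $d\ge2$, let $g_{d,v}$ count the $n\ge0$ with $N_d(\omega^n)=v$. For fixed $d$, the variables $g_{d,0},g_{d,1},\dots$ are independent and geometric, with a common law. In any initial segment of time, the fraction spent at $N_d=v$ is at most
$$\frac{g_{d,v}}{g_{d,0}+\dots+g_{d,v}}.$$
By symmetry this ratio has expectation $1/(v+1)$.

Let $Z_d$ be the sum of these ratios over $v\ge T_d$ with $v-\lfloor\sqrt v\rfloor^2<d^3$. Since $T_d\ge4^d$,
$$EZ_d\le d^3\sum_{w\ge2^d}w^{-2}\le d^32^{1-d}.$$
Thus $\sum_dZ_d<\infty$ a.s. Because the stage tends to infinity, the upper density of scheduled times is at most $\sum_{d\ge d_0}Z_d$ for every $d_0\ge2$. It is therefore zero. ∎

### IV.4. *Long-Run Play*

*Proof of Proposition 4.4.* Give each arm the prior constructed for it in Section IV.2.

(i) Let arm $l$ be inferior, and choose $m_l(\theta_l)<u<v<m_k(\theta_k)$. Fix $\varepsilon\in(0,1)$. Put $n=\lceil t^\varepsilon\rceil$ and $\lambda_t=\Lambda(u-\varphi(n))$. By Lemma 4.7, $\tau_l(\lambda_t)\le2n$ except with probability $o(1/t)$.

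We show that $\tau_k(\lambda_t)\ge t$ except with probability $o(1/t)$. By Lemma 4.6 it suffices that
$$\bar R_k(\omega_k^j)-\varphi(j)-\frac1{j+1}\ge u-\varphi(n)\qquad(0\le j\le t). \tag{9}$$
For $j\le(\log t)^2$ this holds surely when $t$ is large, because $\varphi(n)-\varphi((\log t)^2)\to\infty$.

For the remaining $j$, Hoeffding's inequality gives $\bar R_k(\omega_k^j)\ge v$ simultaneously, except with probability at most
$$t\exp\{-2(m_k(\theta_k)-v)^2(\log t)^2\}=o(1/t).$$
Then (9) follows for large $t$ from $v>u$ and $\varphi(t)-\varphi(n)\to0$.

Lemma 3.1 now gives $E_\theta I(t)\le2\lceil t^\varepsilon\rceil+o(1)$. For the almost sure bound, use this estimate with $\varepsilon/2$, and apply Markov's inequality and the Borel–Cantelli lemma along powers of two. Monotonicity of $I$ covers the other times.

(ii) Strictly positive laws have means in $(0,1)$. Lemma 4.7 and the Borel–Cantelli lemma give $\liminf_nM_{k,n}=0$ a.s. for each arm. The indices are positive, so both arms are played infinitely often. By (1), the posterior mean has zero as a limit point. By Lemma 4.8, the posterior converges to $\delta_{\theta_k}$ along a set of density one. Hence the posterior sequence does not converge.

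For density, replace $\mu_k$ by $(1-w)\nu_k+w\mu_k$. Here $0<w<1$, and $\nu_k$ is carried by finitely many finitely supported laws of positive mean. Such mixtures are dense and have full support. On $G_n$, for large $n$, the component $\nu_k$ has been eliminated, so Lemmas 4.7 and 4.8 are unaffected. Lemma 4.6 holds with its right side replaced by the minimum of that side and a fixed positive constant. Since $\lambda_t\to0$, the arguments above still apply. ∎

Propositions 4.2 and 4.4 together give the characterization.

THEOREM 4.9. *Let the rewards be bounded and nonconstant, and let $K_1,K_2\subset\Theta^+$ be evenly matched. The following are equivalent.*

(a) *For some discount factor, some agent with independent full-support priors learns on $K_1\times K_2$.*

(b) *$c_1=c_2$, and $K_1\cup K_2$ has a tail floor.*

(c) *One pair of full-support priors gives $E_\theta I(t)=O(t^\varepsilon)$ for every $\alpha\in[0,1)$, every $\varepsilon>0$, and every $\theta\in K_1\times K_2$ with unequal means.*

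## V. CONCLUDING REMARKS

These results are compatible with incomplete learning under the agent's own beliefs. Doob's theorem [4] gives consistency at $\mu_k$-almost every law. By Proposition 4.2, a prior that learns on evenly matched sets must regard those sets as null, although they lie in its support. Conversely, suppose $c_1=c_2$ and an observer has any probability distribution on $\Theta^+\times\Theta^+$. Lemma 2.1(ii), applied to the average of its marginals, and Proposition 4.4 supply an agent who the observer is sure will learn. Learning is thus possible almost everywhere for any prescribed distribution of this kind, and impossible on any product of residual sets.

The results also identify a cost of admitting only consistent priors. With independent full-support priors, consistency at even one candidate law precludes learning on evenly matched sets. The episodes of unwarranted pessimism are what bring an impatient agent back to an arm she has left.

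Our priors are specially constructed. We have shown that they are dense, and make no claim that they are generic. The constants in the regret bounds depend on the true parameter, and we have not optimized the subpolynomial rate.

## Appendix

*Proof of Lemma 4.5.* We use induction on the depth of the tree. If the root is a leaf, take its prior.

Otherwise let the root examine the outcome $y$. For each answer $j\in\{0,\dots,H\}$, apply the induction hypothesis with tolerance $\varepsilon/2$ to the corresponding scheme on $S\setminus\{y\}$. Call the resulting prior $\pi_j$.

For $L>0$ put $s_j=\exp\{L(2j-2H-1)\}\le\exp(-L)$. Let $\tilde\pi_j$ be the image of $\pi_j$ under
$$p\mapsto(1-s_j)p+s_j\delta_y,$$
and let $\pi$ be proportional to $\sum_j\exp(-Lj^2)\tilde\pi_j$.

Suppose $|h|\le H$, and $h$ contains $a$ copies of $y$. Let $h'$ be the history with these copies deleted. After factors independent of $j$ are removed, the posterior weight of component $j$ is proportional to
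$$\exp\{-L(j-a)^2\}\,(1-s_j)^{|h'|}\int Q_p(h')\,\pi_j(dp).$$
The integrals are positive and do not depend on $L$. As $L\to\infty$, the weight of component $a$ therefore tends to one.

Within that component, the posterior is the image of $\pi_a^{h'}$ under the map above, which moves each law by at most $2\exp(-L)$. Hence $W(\pi^h,\pi_a^{h'})\to0$. There are finitely many histories to consider, so both assertions hold for sufficiently large $L$. ∎

## References

1. Banks, J. and R. Sundaram (1992), "Denumerable-Armed Bandits," *Econometrica* 60, 1071–1096.

2. Berry, D. and B. Fristedt (1985), *Bandit Problems: Sequential Allocation of Experiments*, London, Chapman and Hall.

3. Brezzi, M. and T. L. Lai (2000), "Incomplete Learning from Endogenous Data in Dynamic Allocation," *Econometrica* 68, 1511–1516.

4. Doob, J. (1949), "Application of the Theory of Martingales," in *Le Calcul des Probabilités et ses Applications*, Paris, CNRS, 23–27.

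5. Easley, D. and N. Kiefer (1988), "Controlling a Stochastic Process with Unknown Parameters," *Econometrica* 56, 1045–1064.

6. Feldman, M. (1990), "On the Generic Nonconvergence of Bayesian Actions and Beliefs," BEBR Faculty Working Paper 90-1659, University of Illinois.

7. Freedman, D. (1963), "On the Asymptotic Behavior of Bayes' Estimates in the Discrete Case," *Annals of Mathematical Statistics* 34, 1386–1403.

8. Freedman, D. (1965), "On the Asymptotic Behavior of Bayes Estimates in the Discrete Case II," *Annals of Mathematical Statistics* 36, 454–456.

9. Fudenberg, D. and K. He (2026), "Patient Learning in Endogenous Environments," arXiv:2611.37896.

10. Gittins, J. and D. Jones (1974), "A Dynamic Allocation Index for the Sequential Design of Experiments," in *Progress in Statistics*, Amsterdam, North-Holland, 241–266.

11. Gore, A. and S. Kalyanakrishnan (2026), "Local Indices Are Not Enough: Synchrony and Global Information in Bandit Algorithms," arXiv:2611.33056.

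12. Kelly, F. (1981), "Multi-Armed Bandits with Discount Factor Near One: The Bernoulli Case," *Annals of Statistics* 9, 987–1001.

13. Lai, T. L. and H. Robbins (1985), "Asymptotically Efficient Adaptive Allocation Rules," *Advances in Applied Mathematics* 6, 4–22.

14. Rothschild, M. (1974), "A Two-Armed Bandit Theory of Market Pricing," *Journal of Economic Theory* 9, 185–202.

15. Schwartz, L. (1965), "On Bayes Procedures," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4, 10–26.

16. Weber, R. (1992), "On the Gittins Index for Multiarmed Bandits," *Annals of Applied Probability* 2, 1024–1033.
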